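# Uncalibrated Clocks and the Complexity of Supertree Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A dated phylogenetic tree records when lineages diverged. Trees from different studies are dated by different clocks, so a supertree must reconcile clocks as well as shapes. The ultrametric constraint model of Moore and Prosser applies when dates are absolute and when only their order is trusted. We ask what happens in between. Suppose that each input tree is known up to its own unknown member of a fixed transitive group of increasing bijections of the real line, and that polytomies are allowed. We classify the supertree problem for every such group. Identifying groups that have the same orbits after a change of time coordinate, exactly three give min-closed constraints. One gives the known polynomial problem for ranked trees. For the other two, the translations and the periodic maps, the problem with rational dates is polynomial-time equivalent to mean payoff games. This covers rooted triples with prescribed interior branch lengths, and the equivalence extends to chronograms with rational ages and unknown rates. For every other transitive group the problem is NP-hard, even on relabelled copies of three fixed dated trees.

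## 1. Introduction

Large phylogenies are often assembled from small overlapping ones. When only the shapes of the rooted input trees matter, a supertree can be found, or shown not to exist, in polynomial time (Aho, Sagiv, Szymanski, & Ullman, 1981; Ng & Wormald, 1996). Most input trees also carry numbers, and these are seldom on a common scale. A gene evolving under a molecular clock gives the ages of divergences up to an unknown rate. A coalescent analysis of gene tree shapes, with one lineage per species, gives the lengths of interior branches but not of the branches to the leaves (Allman, Degnan, & Rhodes, 2011).

Moore and Prosser (2008), following Gent, Prosser, Smith, and Wei (2003), model a supertree as a matrix of variables under an ultrametric constraint. After propagation the lower bounds support one another, so no search is needed. Their model accepts absolute dates, and statements that one divergence predates another. In their example of two cat phylogenies, branch lengths are first converted to ranks. This raises a question: how much of a tree's clock can be kept without losing mutual support, and what happens when mutual support is lost?

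We describe what is unknown about a clock by a group of transformations of time, and answer the question for every transitive group. The familiar cases are as follows, for rational input written in binary.

| What is trusted in each input tree | Complexity |
|---|---|
| Order of the dates | Polynomial (known) |
| Ratios of interior branch lengths | NP-complete |
| Interior branch lengths | Equivalent to mean payoff games |
| Ratios of ages | Equivalent to mean payoff games |
| The dates themselves (no transformation) | Polynomial (known) |

The general result is Theorem 5. Mutual support survives for essentially three transitive groups, and its failure always makes the problem NP-hard.

We begin with background on min-closed constraints and dated trees. Next we introduce the clock constraint and determine when it is min-closed. We then give reductions in both directions between supertree construction and systems of numerical constraints, which yield the classification. Finally we treat mixed sources of data, conflicting data, and unknown rates without a molecular clock.

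## 2. Background

This section fixes the constraints and the supertree problem that we study.

### 2.1 Min-Closed Constraints and Mean Payoff Games

A relation on $\mathbb R$ is *min-closed* if it contains the componentwise minimum of any two of its tuples (Jeavons & Cooper, 1995). This is the property behind mutually supportive lower bounds.

**Definition 1.** *An* atom *is an inequality $z\ge\min(x,y)+c$, where $c$ is a constant and the variables need not be distinct.* MinAtom *is the problem of deciding whether a finite set of atoms with rational constants has a real solution.*

Constants can be made integers by scaling. Rounding a solution down then gives an integer solution.

In a *mean payoff game* two players move a token forever around a finite directed graph with integer weights. The problem is to decide whether the first player can keep the long-run average weight non-negative.

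**Theorem 1.** MinAtom *is polynomial-time equivalent to mean payoff games.*

*Proof.* See Möhring, Skutella, and Stork (2004) and Bezem, Nieuwenhuis, and Rodríguez-Carbonell (2008). The latter use max in place of min, which amounts to negating the variables. □

The games lie in NP ∩ coNP. A recent preprint solves them deterministically in time $2^{O(\log^2L)}$ for input length $L$ (OpenAI, 2026), and another announces strongly polynomial bounds (arXiv:2612.09645). None of our proofs depends on either.

A *selection* replaces each atom by one of $z\ge x+c$ and $z\ge y+c$. We draw the chosen inequality as an arc of weight $c$ into $z$. The following fact is standard.

**Lemma 1.** *A finite set of atoms with real constants is solvable if and only if some selection has no simple cycle of positive weight.*

*Proof.* A solution satisfies some selection, and summing around a cycle shows that its weight is at most zero. Conversely, give each variable the greatest weight of a path, possibly empty, that ends at it. □

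A decision procedure therefore also finds solutions: fix the selection one atom at a time, and then compute longest paths.

### 2.2 The Supertree Problem with Uncalibrated Clocks

A *dated tree* is a rooted tree whose leaves are distinct species and whose interior nodes each have at least two children. Interior nodes carry real dates that strictly increase away from the root. Leaves are not dated.

We identify the tree with its matrix $M$, where $M_{ij}$ is the date of the most recent common ancestor of distinct species $i$ and $j$. A symmetric matrix arises in this way exactly when it is *ultrametric* (Gusfield, 1997):

$$M_{ij}\ge\min(M_{ik},M_{jk})\quad\text{for all distinct } i,j,k. \tag{1}$$

Equivalently, the least of the three entries occurs at least twice. Three species form the *fan* $(abc)$ if their entries are all equal. They form the *triple* $(ab)c$ of *length* $\ell>0$ if $M_{ab}-\ell=M_{ac}=M_{bc}$.

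**Definition 2.** *A* clock group *is a group $G$ of increasing bijections of $\mathbb R$ that is transitive, i.e., any date can be mapped to any other.*

Transitivity says that a single date, taken alone, carries no information.

**Definition 3.** *A dated tree $M$* displays *a dated tree $D$ under $G$ if there is $g\in G$ with $M_{ij}=g(D_{ij})$ for all distinct species $i,j$ of $D$.* Supertree$(G)$ *asks whether some dated tree displays every tree of a given forest. Different input trees may use different maps $g$.*

We write $n$ for the total number of species, and we name four groups.

- **Ord** consists of all increasing bijections. The inputs are ranked trees.
- **Aff** consists of the maps $x\mapsto ax+c$ with $a>0$. Ratios of interior branch lengths are kept.
- **Shift** consists of the maps $x\mapsto x+c$. Interior branch lengths are kept.
- **Per** consists of the increasing bijections with $g(x+1)=g(x)+1$. Such a clock counts whole periods correctly, and repeats an arbitrary distortion within each.

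A *chronogram* gives each interior node a positive age before the present. In the *chronogram problem* the ages in each input tree may be multiplied by an unknown positive rate. Taking $-\ln(\text{age})$ as the date turns this into Supertree(Shift). We treat it separately because the ages, and not their logarithms, are the rational input.

## 3. The Clock Constraint

We now isolate the constraint that an input tree places on the supertree, review related work, and determine when the constraint is min-closed.

**Definition 4.** *For $x\in\mathbb R^r$, the* clock constraint *with pattern $x$ requires a tuple of variables to lie in the orbit $Gx=\{(g(x_1),\dots,g(x_r)):g\in G\}$. We call $G$* min-closed *if all these orbits, for all $r$, are min-closed.*

Thus $M$ displays $D$ exactly when the relevant entries of $M$ satisfy the clock constraint whose pattern lists the entries of $D$.

### 3.1 Previous Work on Dates and Scales

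Farach, Kannan, and Warnow (1995) fit an ultrametric between absolute bounds. Bryant, Semple, and Steel (2004) build supertrees from absolute dates and from the order of divergences. Willson (2004) builds rooted supertrees from distances. Criscuolo, Berry, Douzery, and Gascuel (2006) estimate unknown rates by least squares before building a tree, and Comăneci and Joswig (2022) construct supertrees as tropical medians. To our knowledge, the complexity of exact compatibility under unknown rates or offsets has not been determined.

The dichotomies for temporal constraints (Bodirsky & Kára, 2010) and phylogeny constraints (Bodirsky, Jonsson, & Pham, 2017) concern order and shape, and cannot express lengths. Ultrametrics form a tropical linear space (Ardila & Klivans, 2006), and solving general tropical linear systems is equivalent to mean payoff games (Grigoriev & Podolskii, 2015; see also Bodirsky & Mamino, 2018). Our reduction to games follows this line. The converse needs a way to express arbitrary systems by overlapping trees.

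Describing a scale of measurement by its group goes back to Stevens (1946). Theorem 2 below is in substance the real-line case of the trichotomy for primitive lattice-ordered permutation groups (McCleary, 1972; Glass, 1981). We prove it directly because our hypothesis concerns orbits and not the group itself.

### 3.2 Analysis of Min-Closed Clocks

Ord, Shift and Per are min-closed, since each contains the pointwise minimum of any two of its members. Aff is not. Both $(0,2,4)$ and $(1,2,3)$ lie in the orbit of $(0,1,2)$, but their minimum $(0,2,3)$ does not.

The second half of the next proof is the interpolation argument of Baker and Pixley (1975).

**Lemma 2.** *Let $G$ be min-closed. Then its orbits are also closed under componentwise maximum, and $y\in Gx$ if and only if $(y_i,y_j)\in G(x_i,x_j)$ for all $i,j$.*

*Proof.* Let $w=\max(x,gx)$. If $g(x_i)\ge x_i$ then $w_i\ge x_i=g^{-1}(w_i)$. Otherwise $w_i=x_i<g^{-1}(w_i)$. Hence $x=\min(w,g^{-1}w)\in Gw$, and so $w\in Gx$.

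Now suppose that for all $i,j$ some $g_{ij}\in G$ sends $(x_i,x_j)$ to $(y_i,y_j)$. The tuple $\min_j g_{ij}x$ lies in $Gx$, is at most $y$, and agrees with $y$ in position $i$. The maximum of these tuples over $i$ is $y$. The converse is immediate. □

**Definition 5.** *Clock groups $G$ and $G'$ are* equivalent *if there is an increasing bijection $\varphi$ of $\mathbb R$ with $\varphi(Gx)=G'\varphi(x)$ for every finite tuple $x$.*

Applying $\varphi$ to all dates turns an instance for $G$ into an instance for $G'$ with the same answer. Equivalence preserves min-closure.

**Theorem 2.** *A clock group is min-closed if and only if it is equivalent to* Ord, Shift *or* Per.

*Proof.* One direction has been noted. For the other, let $G$ be min-closed. Let $H$ be the subgroup fixing $0$, and let $F$ be the set of points fixed by all of $H$.

First we describe the orbits of $H$. Suppose $b<c<d$ with $d\in Hb$, and choose $g\in G$ with $g(b)=c$. By Lemma 2,

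$$(0,c)=\min\bigl(\max((0,b),(g(0),c)),\,(0,d)\bigr)\in G(0,b).$$

So $c\in Hb$, and every orbit of $H$ is an interval. A least or greatest element of an orbit is fixed by $H$. Each orbit is therefore a point of $F$ or an open interval. It follows that $F$ is closed and, by connectedness, that each component of $\mathbb R\setminus F$ is one orbit.

Next, for $f\in F$ define $z_f(g(0))=g(f)$. This is well defined because $H$ fixes $f$. It maps $\mathbb R$ onto $\mathbb R$, commutes with $G$, and has graph $G(0,f)$.

The map $z_f$ is non-decreasing. Indeed, if $u<v$ and $z_f(u)>z_f(v)$, min-closure would put $(u,z_f(v))$ in the graph. It is also injective. Otherwise one of its fibres would contain an open interval, and by transitivity all of them would, giving uncountably many disjoint open intervals.

Thus $z_f$ is an increasing bijection. It commutes with $H$, so it maps $F$ onto $F$. If $f\ne0$ it has no fixed point. Under an increasing bijection without fixed points, the forward and backward iterates of any point are unbounded in both directions, since a finite limit would be fixed.

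Finally, note that if $G\subseteq G'$ and their subgroups fixing $0$ have the same orbits, then $G$ and $G'$ have the same orbits on pairs: use $G$ to move the first coordinate to $0$. If $G'$ is also min-closed, Lemma 2 gives the same orbits on all tuples. There are three cases.

**Case $F=\{0\}$.** The orbits of $H$ are $\{0\}$ and the two open half-lines. Hence $G$ has the same orbits as Ord.

**Case $F=\mathbb R$.** Here $H$ is trivial, so by transitivity only the identity has a fixed point. The graphs of distinct members of $G$ never meet. Pointwise comparison therefore orders $G$ totally, and the order is invariant under multiplication on both sides. It is Archimedean because iterates are unbounded.

Hölder's theorem states that such a group has an order-preserving embedding $\theta$ into $(\mathbb R,+)$ (see Glass, 1981). Since $g\mapsto g(0)$ is an order isomorphism from $G$ to $\mathbb R$, the subgroup $\theta(G)$ is not cyclic, and so is dense. It is also order-complete, so it is all of $\mathbb R$. Put $\varphi(g(0))=\theta(g)$. Then $\varphi(g(x))=\varphi(x)+\theta(g)$, and $G$ is equivalent to Shift.

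**Case $\{0\}\ne F\ne\mathbb R$.** The set $F$ is unbounded in both directions, so its complement has a bounded component $(f,f')$. Applying $z_f^{-1}$ gives a component $(0,e)$ with $e\in F$. Put $z=z_e$. The intervals $(z^m(0),z^{m+1}(0))$, for $m\in\mathbb Z$, are components, and with their endpoints they cover $\mathbb R$.

Take an increasing bijection $\varphi:[0,e)\to[0,1)$ and extend it by $\varphi(z^m(x))=\varphi(x)+m$. In this coordinate $G\subseteq\text{Per}$, and the orbits of $H$ are the single integers and the open intervals between them. These are also the orbits of the subgroup of Per fixing $0$. Hence $G$ is equivalent to Per. □

## 4. Supertree Construction

We first encode forests as constraints, and then encode constraints as forests. The two encodings together give the classification.

### 4.1 A Constraint Encoding of the Min-Closed Clocks

A *lag* is a constraint $M_e\ge M_f+c$ (weak) or $M_e>M_f+c$ (strict), where $e$ and $f$ are pairs of species.

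**Lemma 3.** *Under* Ord, Shift *or* Per*, displaying a tree $D$ is a conjunction of polynomially many lags.*

*Proof.* By Lemma 2 it suffices to consider two entries at a time. Put $d=D_e-D_f$. Under Ord, $M_e-M_f$ must have the same sign as $d$. Under Shift it must equal $d$. Under Per it must equal $d$ if $d$ is an integer, and otherwise lie strictly between $\lfloor d\rfloor$ and $\lceil d\rceil$. In each case the condition describes the orbit of the pair exactly. □

**Lemma 4.** *Consider the problem of finding an ultrametric matrix on $n$ species that satisfies $q$ lags with rational constants.*

1. *It reduces to* MinAtom *in polynomial time.*
2. *If the lags are weak and their constants are integers at most $W$, where $W$ is a positive integer, propagation of lower bounds solves it in $O((n^3+q)nW)$ arithmetic steps.*

*Proof.* (1) The inequalities (1) and the weak lags are atoms already. Scale so that all constants are integers. A solution has at most $n-1$ distinct entries, and hence at most $n-1$ distinct fractional parts. Replace the $j$th smallest fractional part by $j/n$, keeping integer parts. This preserves every comparison of $M_e$ with $M_f+c$ for integer $c$. Each strict lag can therefore be replaced by the atom $M_e\ge M_f+c+1/n$.

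(2) Take an integer solution with least entry $0$. Whenever two consecutive values differ by more than $W$, lower all values above the gap until it equals $W$. The order of the entries is unchanged. A lag whose left side is above the gap and whose right variable is below it still holds, since $c\le W$, and no other lag is harmed. So if there is a solution, there is one with entries in $\{0,\dots,nW\}$.

Start all lower bounds at $0$. While they violate an atom, raise its left side to the value of its right side. By induction the bounds never exceed any non-negative solution. Either they become a solution, or one exceeds $nW$ and there is none. An atom is re-examined only when a variable on its right rises, which happens $O(nW)$ times. □

Part (2) is Moore and Prosser's algorithm on larger domains. Under Ord we can replace dates by ranks and write each strict lag as $M_e\ge M_f+1$, so the time is polynomial. Under Shift the bound is exponential in the number of digits.

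### 4.2 A Tree Encoding of Constraints

**Definition 6.** *A $G$*-system *is a finite set of clock constraints, each on distinct variables, together with* min constraints *$v\ge\min(u,u')$, in which variables may repeat.*

We represent each variable by a species, and its value by the date at which it diverges from one extra species $h$. For $x\in\mathbb R^r$, the *comb* $C(x)$ on species $h,v_1,\dots,v_r$ has entries

$$D_{hv_i}=x_i,\qquad D_{v_iv_j}=\min(x_i,x_j).$$

It is the dated tree in which each $v_i$ hangs from the lineage of $h$ at date $x_i$. Applying $g$ to its dates gives $C(gx)$.

**Lemma 5.** *For every clock group $G$, a $G$-system can be translated into a forest that has a supertree under $G$ if and only if the system is solvable. The forest has one comb $C(x)$ for each clock constraint with pattern $x$, and four three-leaf fans for each min constraint.*

*Proof.* For $(v_1,\dots,v_r)\in Gx$, take $C(x)$ on $h,v_1,\dots,v_r$. For $v\ge\min(u,u')$, take fresh species $b,c,c'$ and the fans

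$$(h\,u'\,b),\qquad(u\,b\,c),\qquad(h\,c\,c'),\qquad(c\,c'\,v),\tag{2}$$

each dated $0$. By transitivity, such a tree is displayed exactly when its species form a fan in the supertree.

Let $M$ be a supertree. Put $p_w=M_{hw}$ for $w\ne h$, and $p_h=\infty$. The combs force $p$ to satisfy the clock constraints.

We claim that in any fan $(ijk)$ the two least values of $p$ are equal. This is immediate if $h$ is in the fan. Otherwise suppose $p_i<\min(p_j,p_k)$. The ultrametric condition on $h,i,j$ gives $M_{ij}=p_i$, whereas $M_{jk}\ge\min(p_j,p_k)>p_i$. This is a contradiction.

The fans (2) therefore give, in turn,

$$p_b=p_{u'},\qquad p_c\ge\min(p_u,p_b),\qquad p_{c'}=p_c,\qquad p_v\ge p_c.$$

Hence $p$ satisfies the min constraints.

Conversely, extend a solution $p$ by $p_b=p_{u'}$ and $p_c=p_{c'}=\min(p_u,p_{u'})$, and take the comb $C(p)$ on all species. It displays the input combs. Three species with values $\alpha\le\beta\le\gamma$ have entries $\alpha,\alpha,\beta$, and so form a fan when $\alpha=\beta$. This holds for each fan in (2). □

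For the named groups we can avoid polytomies in the input. Call $C(0,1,2)$ the *even caterpillar*. It has four leaves and two interior branches of equal length.

**Lemma 6.** *Without changing whether a supertree exists, an input fan can be replaced by*

1. *three triples of length $\ell$, for any $\ell>0$ under* Shift *and for $\ell=1$ under* Per*;*
2. *three even caterpillars under* Aff.

*Proof.* (1) Replace $(abc)$ by $(ab)d$, $(ac)d$ and $(bc)d$, with $d$ fresh. These force $M_{ad}=M_{bd}=M_{cd}$, and then $M_{ab}=M_{ac}=M_{bc}=M_{ad}+\ell$. Conversely, given the fan, attach $d$ to the lineage of $a$ at date $M_{ab}-\ell$, creating a new node or root if necessary.

(2) Use $(((a,b),d),e)$, $(((a,c),d),e)$ and $(((b,c),d),e)$, with $d,e$ fresh. Again $M_{ad}=M_{bd}=M_{cd}$, and each of $M_{ab},M_{ac},M_{bc}$ equals $2M_{ad}-M_{de}$. Conversely, attach $d$ and $e$ to the lineage of $a$ at dates $M_{ab}-1$ and $M_{ab}-2$. □

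### 4.3 Branch Lengths and Unknown Rates

**Theorem 3.** Supertree(Shift) *and* Supertree(Per) *with rational dates, and the chronogram problem with rational ages, are each polynomial-time equivalent to mean payoff games. This remains true when every input tree is a triple.*

*Proof.* By Theorem 1 we may work with MinAtom.

**Shift and Per.** Lemmas 3 and 4 reduce both problems to MinAtom. Conversely, take atoms with integer constants. Replace $z\ge\min(x,y)+c$ by

$$w\ge\min(x,y),\qquad(w,z)\in G(0,c),\tag{3}$$

with $w$ fresh. Under either group the second constraint says $z=w+c$. The comb $C(0,c)$ is a triple of length $|c|$, or a fan if $c=0$. Lemmas 5 and 6 now give an equivalent forest of triples.

**Chronograms to atoms.** Lemma 3 and (1) give atoms on $N=\binom n2$ variables whose constants are logarithms of rationals. Let $B$ bound the numerators and denominators of these rationals. The weight of a simple cycle is the logarithm of a rational with denominator at most $B^N$. If positive, it is at least $\ln(1+B^{-N})\ge B^{-N}/2$.

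Round each constant down to a rational, with error less than $B^{-N}/(2N)$. This needs polynomially many digits and takes polynomial time. Positive simple cycles stay positive and the others stay non-positive. By Lemma 1, solvability is unchanged.

**Atoms to chronograms.** Take atoms on $N$ variables with integer constants $|c|\le W$. The numbers $2^c$ are too long to use as ages, so we use ratios close to $1$. Put

$$c^*=2Nc-1,\qquad V=2NW+1,\qquad Q=2NV^2,\qquad\rho_c=1+c^*/Q.$$

On a simple cycle, $\sum c^*\ge1$ if $\sum c>0$, and $\sum c^*\le-1$ otherwise. Since $|\ln(1+u)-u|\le u^2$ for $|u|\le\frac12$,

$$|Q\ln\rho_c-c^*|\le V^2/Q=1/(2N).$$

The total error on a simple cycle is at most $\frac12$. Hence $\sum\ln\rho_c>0$ exactly when $\sum c>0$, and by Lemma 1 we may replace each $c$ by $\ln\rho_c$.

Now apply (3) and Lemma 5 under Shift, and Lemma 6 with $\ell=\ln2$. Since $c^*$ is odd, $\rho_c\ne1$. Every resulting tree is a triple whose two ages can be taken as $\{1,1/\rho_c\}$ or $\{1,2\}$. □

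For Shift, the reduction uses at most fifteen triples per atom, each of length $1$ or $|c|$. An algorithm for triples with lengths thus solves integer atoms with only linear growth of the instance.

### 4.4 When Mutual Support Fails

Jeavons and Cooper (1995) show that, on a finite domain, adding any further relation to the set of all min-closed relations gives NP-completeness. The next proof is in the same spirit, but it has only one group and the min constraints to work with.

**Theorem 4.** *If a clock group $G$ is not min-closed, there are three dated trees such that* Supertree$(G)$ *is NP-hard on forests of relabelled copies of them.*

Since the three trees are fixed, no encoding of real numbers is involved.

*Proof.* Choose $x\in\mathbb R^r$ and $x'\in Gx$ with $m=\min(x,x')\notin Gx$. Call $K\subseteq\{1,\dots,r\}$ *attainable* if some $y\in Gx$ has $y\ge m$ and $y_k=m_k$ for all $k\in K$. Every singleton is attainable, by $x$ or by $x'$, but the full set is not. Fix an inclusion-minimal unattainable set $K$. It contains two distinct indices $i$ and $j$.

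We reduce from monotone 3-SAT, in which each clause is all positive or all negative. This problem is NP-complete (Garey & Johnson, 1979). Introduce a tuple of variables $\mu$ and post $\mu\in Gm$. For each Boolean variable $s$, introduce a tuple $y^s$ and post

$$y^s\in Gx,\qquad y^s\ge\mu,\qquad\mu_k\ge y^s_k\ \text{ for }k\in K\setminus\{i,j\}.$$

For each clause on variables $s,t,u$, post

$$\mu_i\ge\min(y^s_i,y^t_i,y^u_i)\ \text{ if it is positive},\qquad\mu_j\ge\min(y^s_j,y^t_j,y^u_j)\ \text{ if it is negative}.$$

A plain inequality is a min constraint with a repeated variable. A three-way minimum needs two min constraints and one fresh variable. So this is a $G$-system.

Suppose that it has a solution. Applying one member of $G$ to all variables preserves every constraint, so we may assume $\mu=m$. Make $s$ true when $y^s_i=m_i$. Every positive clause then has a true variable. Every negative clause has a variable $s$ with $y^s_j=m_j$, and this variable is false because $K$ is unattainable.

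Conversely, take a satisfying assignment and put $\mu=m$. For true $s$, let $y^s$ attain $K\setminus\{j\}$. For false $s$, let it attain $K\setminus\{i\}$. All constraints hold.

Lemma 5 converts the system into copies of $C(x)$, $C(m)$ and the fan. □

**Corollary 1.** Supertree(Aff) *with rational dates is NP-complete, even when every input tree is an even caterpillar.*

*Proof.* For membership in NP, guess the order of the entries of $M$, including ties, and check (1). What remains is a system of linear equations and strict inequalities in $M$ and the coefficients of the affine maps.

For hardness, use the preceding proof with $x=(0,2,4)$, $x'=(1,2,3)$ and $m=(0,2,3)$. The orbit of $x$ is that of $(0,1,2)$, namely the increasing arithmetic progressions. The constraint $\mu\in Gm$ holds exactly when $(\mu_1,\nu,\mu_2)$ and $(\nu,\mu_2,\mu_3)$ are such progressions for some $\nu$. So the pattern $(0,1,2)$ is the only one needed. Apply Lemmas 5 and 6. □

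Four leaves are needed here, unless P = NP. A three-leaf tree has at most two distinct dates, and on such patterns Aff and Ord have the same orbits.

### 4.5 The Classification

**Theorem 5.** *For every transitive group $G$ of increasing bijections of $\mathbb R$, exactly one of the following holds.*

1. *$G$ is equivalent to* Ord*, and* Supertree$(G)$ *is solvable in polynomial time.*
2. *$G$ is equivalent to* Shift *or* Per*, and* Supertree$(G)$ *is polynomial-time equivalent to mean payoff games.*
3. *$G$ is not min-closed, and* Supertree$(G)$ *is NP-hard on relabelled copies of three fixed dated trees.*

*In cases 1 and 2, dates are rationals given in the coordinate $\varphi$ of the equivalence.*

*Proof.* By Theorem 2 the cases are exhaustive, and the third excludes the others. The first two are disjoint because Ord has three orbits on pairs, while Shift and Per have infinitely many. The complexities follow from Lemmas 3 and 4, Theorem 3 and Theorem 4 respectively. □

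## 5. Variants of the Model

We consider three variants: mixing kinds of data, tolerating error, and dropping the molecular clock.

### 5.1 Mixed Sources

Undated triples and fans, and *predates* statements, are conjunctions of lags. Absolute bounds on dates can also be written as lags. Add a pair $o$ of fresh species and measure all dates from $M_o$. This loses no solutions, since a two-leaf tree of any date can be joined to any dated tree under an early enough root.

By Lemma 4, all these data can be combined with trees under Ord, Shift and Per in one instance of MinAtom, provided that the numbers are rational in a common time coordinate. To test whether a triple occurs in every such supertree, try each of the three other relations on its species.

### 5.2 Conflicting Dates

Estimated dates rarely agree exactly. For input trees $D^1,\dots,D^k$, define the *error* of a dated tree $M$ as

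$$\max_t\ \min_{s\in\mathbb R}\ \max_e\ |M_e-D^t_e-s|,$$

where $e$ ranges over the pairs of species in $D^t$. Shapes need not be preserved. For chronograms, the exponential of the error is the worst factor between a rescaled input age and the age in $M$. We call this the *distortion*.

**Theorem 6.** *For rational dates, a tree of least error can be found in polynomial time with an oracle for mean payoff games. For chronograms with rational ages and rational $0<\delta\le1$, propagation alone finds a tree whose distortion is within a factor $1+\delta$ of the least, in time polynomial in the input length $L$ and $1/\delta$.*

*Proof.* The error is at most $\varepsilon$ exactly when

$$M_e\ge M_f+D^t_e-D^t_f-2\varepsilon\tag{4}$$

for all $t$ and all pairs $e,f$ in $D^t$. For the first claim, scale the dates to integers. In the atoms (1) and (4), a simple cycle has weight $a-2b\varepsilon$, where $a$ is an integer and $b\le\binom n2$ counts its arcs from (4). If $b=0$ then $a=0$.

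By Lemma 1, the least error $\varepsilon^*$ is attained and is a fraction with denominator at most $n^2$. It is at most the largest span of dates in an input tree, as a constant matrix shows. Bisection to an interval shorter than $n^{-4}$ identifies it, and we then solve the system at $\varepsilon^*$.

For chronograms put $\gamma=\delta/6$, and move each logarithmic date by at most $\gamma$ to a multiple of $\gamma$. This changes the error of any tree by at most $\gamma$. Try $\varepsilon=0,\gamma,2\gamma,\dots$ in turn. In units of $\gamma$ the constants in (4) are integers of size $O(L/\delta)$, and there are $O(L/\delta)$ trials. Lemma 4(2) gives the time bound.

The first success has $\varepsilon\le\varepsilon^*+2\gamma$, so its true error is at most $\varepsilon^*+3\gamma$. Finally, $\exp(3\gamma)\le1+\delta$. □

### 5.3 Unknown Rates without a Molecular Clock

A *phylogram* is a rooted tree with a positive length on every branch, including those to leaves. Its restriction to a set of species is the subtree connecting them, with lengths added along contracted paths. A chronogram is a phylogram whose leaves are equidistant from the root. Theorem 3 depends on this property.

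**Theorem 7.** *Given phylograms with rational lengths, it is NP-complete to decide whether one phylogram restricts to a positive multiple of each. This holds even when every input has one interior node, at most three leaves, and lengths in $\{1,2,3\}$.*

*Proof.* For membership in NP, guess the shape and solve a linear system for positive lengths and rates.

For hardness, start from the Aff-system of Corollary 1. Write $[a{:}\alpha,b{:}\beta,\dots]$ for the tree with one interior node and the stated branch lengths. Replace each min constraint by the fans (2), with all lengths $1$. For each progression constraint on $(v_1,v_2,v_3)$, take fresh species $a_i,b_i$ and the trees

$$[h{:}2,\ v_i{:}2,\ a_i{:}1],\qquad[a_i{:}1,\ b_i{:}1]\quad(i=1,2,3),\qquad[b_1{:}1,\ b_2{:}2,\ b_3{:}3].$$

Given a supertree, date all nodes by distance from the root, shifted so that the leaf $h$ has date $0$. Put $p_v=M_{hv}$. The fans enforce the min constraints as in Lemma 5. The first tree gives the leaf $a_i$ the date $p_{v_i}/2$. The second gives $b_i$ the same date. The third makes these three dates an increasing progression. So $p$ solves the system.

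Conversely, translate a solution so that all its values are negative. Build the comb of Lemma 5, adding each $a_i$ with $p_{a_i}=p_{v_i}$. Give the leaf $a_i$ the date $p_{v_i}/2$, and every other leaf of the comb the date $0$. Give $b_i$ the date $p_{v_i}/2$, and make $b_1,b_2,b_3$ children of a node dated one common difference before $b_1$. Join these nodes and the root of the comb under a sufficiently early new root. Every input tree is then a restriction up to scale. □

## 6. Conclusion

We have classified supertree construction, with polytomies allowed, for every transitive group of clock transformations. Up to equivalence, lower bounds are mutually supportive for three groups. One gives ranked trees, and the other two give problems equivalent to mean payoff games. Every other transitive group gives an NP-hard problem.

Any polynomial algorithm for the games makes triples with lengths, and chronograms with unknown rates, polynomial too. Theorem 5 then becomes a dichotomy whose boundary is exactly the property that Moore and Prosser used to avoid search.

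We have not classified groups that are not transitive, such as those that fix a calibration point. Nor have we treated supertrees that are required to be binary. That is a different problem, since by Lemma 6 branch lengths can force a polytomy even when every input tree is binary.
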